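# A Short Proof of the Order-K Formula for SHAP by Pairing Features

Claude

*Autonomous unpublished manuscript*

**Abstract**

SHAP attributes a model's prediction to its features, but its definition involves exponentially many subsets of features. Hu & Wang (2023) showed that when at most $K$ features interact, the exact value can be read from the smallest and the largest subsets, with coefficients given by a triangular linear system. In this paper, we give a short proof of their theorem in full generality. Each equation of the system says that the formula is correct on one kind of indicator function: $r$ given features are present and $r$ others are absent. To reduce the general case to these indicators, we record presence and absence by signs $\pm1$. Products of an odd number of signs cancel under complementation. Products of an even number become combinations of the indicators once their factors are grouped in pairs. The proof needs no induction, binomial identity, integration or interpolation.

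## 1 Introduction

Users of a machine learning model often need to know why it made a particular prediction. SHAP (Lundberg & Lee, 2017) answers this by treating the features as players in a game and reporting their Shapley values (Shapley, 1953). With $p$ features the definition involves $2^p$ subsets. In many models, however, only a few features interact at a time. Hu & Wang (2023, Theorem 1) proved that a bound $K$ on the order of interaction gives an exact formula whose cost is polynomial in $p$ for fixed $K$. We call it the order-K formula.

Their proof first reduces SHAP to the components of the model, using the Vandermonde identity. It then compares coefficients and verifies a two-parameter family of binomial identities by a nested induction.

Several later papers study the same phenomenon. Mayer & Wüthrich (2025) show that sampling subsets together with their complements is exact for order 2. Fumagalli, Butler, Kang, Ramchandran, & Witter (2026) explain the benefit of complements at every order: Shapley values depend only on the odd part of the game. The closest later work we know is Uribarri & Matakos (2026, Theorem 3). They build exact rules on the smallest and largest subsets for every order, by applying Hermite interpolation to the integral representation of Owen (1972).

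We argue directly from the equations that define the coefficients. In summary, our contributions are:

a. We give a self-contained proof of all three parts of Hu and Wang's theorem. The general case takes one count, one symmetry and the expansion of one product.

b. We show by the same argument that their equations are necessary, and we characterize all exact rules that weight a subset and its complement equally.

The individual tools are standard. The expansion in signs is the Walsh–Fourier expansion (O'Donnell, 2014), and the cancellation by parity is the one used by Fumagalli et al. (2026) and the works they cite. Writing a product of two signs through a cut indicator is familiar from the maximum cut problem (Goemans & Williamson, 1995). Our permutation count is the usual one for a conjunction of present and absent players (Ieong & Shoham, 2005). Complement symmetry and the balanced case also appear, as binomial identities, in Hu and Wang's induction. The step we add is to pair the features, which replaces both that induction and the interpolation.

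Section 2 sets up the notation, states the results and explains the idea. Section 3 compares our argument with the earlier ones, and Section 4 concludes. Complete proofs are in the Appendix.

## 2 Methodologies

We first recall the setting. We then expand the gradient in signs and turn to the order-K formula.

### 2.1 Shapley values

Let $f$ be a model with features $M=\{1,\dots,p\}$, and let $c(f,u)$ be a real-valued cost function defined for $u\subseteq M$. We fix a feature $i$ throughout. For $u\subseteq M\setminus i$, write

$$g(u)=c(f,u+i)-c(f,u),\qquad u^*=(M\setminus i)\setminus u .$$

Following Hu and Wang, we call $g$ the gradient. The SHAP value of feature $i$ is

$$\phi_i=\Phi(g),\qquad\text{where}\quad \Phi(h)=\sum_{u\subseteq M\setminus i}\frac{|u|!\,|u^*|!}{p!}\,h(u). \tag{1}$$

The weight of $u$ is the probability that $u$ is the set $Pre^i(S)$ of features preceding $i$ in a uniformly random permutation $S$ of $M$. Thus

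$$\Phi(h)=E\,h\big(Pre^i(S)\big). \tag{2}$$

In particular, the weights sum to 1. Equation (1) also shows that $u$ and $u^*$ have the same weight.

A model has order at most $K$, where $1\le K\le p$, if it can be written as $f(x)=\sum_{|v|\le K}f_v(x_v)$. The components need not be known. We make the same assumption on the cost function as Hu and Wang.

**Assumption 1.** a. Additivity: $c(f_1+f_2,u)=c(f_1,u)+c(f_2,u)$. b. Dummy: $c(f_v,u)=c(f_v,u\cap v)$ whenever $f_v$ is a function of $x_v$ alone.

One example is Baseline SHAP (B-SHAP; Sundararajan & Najmi, 2020), where $c(f,u)=f(x_u,z_{M\setminus u})$ for a baseline point $z$. Another is kernel SHAP, which averages this cost over a distribution of $z$.

### 2.2 Expanding the gradient in signs

Let $s_j(u)=1$ if $j\in u$ and $s_j(u)=-1$ otherwise. For $T\subseteq M\setminus i$, let $s_T=\prod_{j\in T}s_j$, with $s_\emptyset=1$. Taking the complement reverses every sign, so

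$$s_T(u^*)=(-1)^{|T|}s_T(u). \tag{3}$$

**Proposition 1.** If $f$ has order at most $K$ and Assumption 1 holds, then $g$ is a linear combination of the products $s_T$ with $|T|\le K-1$.

Intuitively, a component that involves feature $i$ has room for at most $K-1$ other features. This standard fact is the only use we make of the model and of Assumption 1.

**Example 1.** Let $f(x)=\sum_{j=1}^{10}x_j+x_1x_2+x_1x_2x_3x_4$ and $i=1$. For B-SHAP with $x=(1,\dots,1)$ and $z=(0,\dots,0)$,

$$g=1+\tfrac12(1+s_2)+\tfrac18(1+s_2)(1+s_3)(1+s_4).$$

### 2.3 Computing SHAP with known order of model

**Theorem 1** (Hu & Wang, 2023). Let $f$ have order at most $K$, and let Assumption 1 hold.

(1) If $K=1$, then $\phi_i=g(u)$ for every $u\subseteq M\setminus i$.

(2) If $K=2$, then $\phi_i=\frac12\big(g(u)+g(u^*)\big)$ for every $u\subseteq M\setminus i$.

(3) If $K\ge3$, put $q=\lfloor (K-1)/2\rfloor$, and let $d_m$ be the mean of $g(u)$ over the subsets $u\subseteq M\setminus i$ of size $m$. Then

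$$\phi_i=\sum_{m=0}^q a_m\,(d_m+d_{p-m-1}),$$

where $a_0,\dots,a_q$ are the unique solution of

$$2\sum_{m=r}^q a_m\frac{\binom{p-2r-1}{m-r}}{\binom{p-1}{m}}=\frac{r!\,r!}{(2r+1)!},\qquad r=0,\dots,q. \tag{4}$$

We explain the idea here and give the proof in the Appendix. For disjoint $A,B\subseteq M\setminus i$, define

$$h_{A,B}(u)=\begin{cases}1,&\text{if } A\subseteq u\text{ and }B\subseteq u^*,\\0,&\text{otherwise.}\end{cases}$$

We call $h_{A,B}$ a **balanced indicator** if $|A|=|B|\le q$. Suppose the gradient is such an indicator, with $|A|=|B|=r$. Then the left side of Equation (4) is the output of the formula, and the right side is the true SHAP value. So the formula is correct on balanced indicators by the definition of its coefficients.

Products of an odd number of signs contribute to neither the formula nor the SHAP value, by Equation (3). A product $s_js_k$ equals $-1$ exactly when one of the two features is present and the other is absent, so

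$$s_js_k=1-2h_{\{j\},\{k\}}-2h_{\{k\},\{j\}}. \tag{5}$$

Multiplying this identity over disjoint pairs expresses each remaining product through balanced indicators. At most $q$ pairs can be formed from $K-1$ features, which explains the value of $q$.

**Example 2.** In Example 1 we have $p=10$ and $q=1$, and Equation (4) gives $a_0=-\frac14$ and $a_1=\frac34$. The mean gradients are $d_0=1$, $d_1=\frac{10}{9}$, $d_8=\frac{23}{9}$ and $d_9=3$. The formula returns $-\frac14\cdot4+\frac34\cdot\frac{33}{9}=\frac74$. On the other hand, dropping the odd products from $g$ leaves $\frac{13}{8}+\frac18(s_2s_3+s_2s_4+s_3s_4)$. Equation (5) gives $\Phi(s_js_k)=1-\frac26-\frac26=\frac13$, so $\phi_1=\frac74$ as well.

The reduction to balanced indicators does not depend on which subsets the formula evaluates. It therefore gives a criterion for other rules too.

**Corollary 1.** Let $1\le K\le p$ and $q=\lfloor (K-1)/2\rfloor$. Let $w$ assign real weights to the subsets of $M\setminus i$, with $w(u)=w(u^*)$. Then $\phi_i=\sum_u w(u)g(u)$ for all models of order at most $K$ and all cost functions satisfying Assumption 1 if and only if

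$$\sum_u w(u)\,h_{A,B}(u)=\frac{r!\,r!}{(2r+1)!} \tag{6}$$

for every balanced indicator $h_{A,B}$, where $r=|A|$. In particular, Equation (4) is necessary for the order-K formula to be exact.

## 3 Comparisons

In this section, we compare the steps that each argument needs, starting from the definitions.

### 3.1 Comparison with the inductive proof

Hu & Wang (2023) have to verify one binomial identity for every pair $0\le j<k\le K$. Here $k$ is the size of a component, and $j$ is the number of its features other than $i$ that are present. Equation (4) supplies the cases $k=2j+1$. They reach the other cases by induction on $k$, with separate arguments for odd and even $k$ and an inner induction on $j$ based on Pascal's rule.

Our proof never evaluates an unbalanced case. Equation (5) takes the place of both inductions. We also do not compute the SHAP values of the components, so their Proposition 1 and its Vandermonde summation are not needed.

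### 3.2 Comparison with interpolation

The rule $H(q+1,q+1)$ of Uribarri & Matakos (2026) evaluates the same subsets as the order-K formula. Their argument, outlined in their Sections 2.3 and 4.1, expands the game in Harsanyi dividends and writes $\phi_i$ as the integral of a polynomial on $[0,1]$. It recovers this polynomial from its derivatives at the endpoints by Hermite interpolation, and then expresses the derivatives through small and large subsets. To obtain Theorem 1 this way, one must also convert the weights on derivatives into weights on the $d_m$ and identify them with the solution of Equation (4).

One could instead interpolate the $d_m$ themselves, since they are values of a polynomial in $m$ (the symmetrization of Minsky & Papert, 1969). One would then have to turn the binomial ratios in Equation (4) into polynomials, show that they span the relevant symmetric polynomials, and compute their averages.

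Our proof shares with these routes an initial expansion of the game. After that it introduces no auxiliary polynomial, and Equation (4) is used exactly as written. It also covers $p=2q+1$ and $p=2q+2$, while the theorem for $H(q+1,q+1)$ is stated for $p>2q+2$. Uribarri and Matakos obtain further results that we do not address, including asymmetric rules and error formulas for models of higher order.

## 4 Future works

We have shown that the order-K formula follows from its correctness on balanced indicators. Apart from complement symmetry, the proof uses the Shapley weights only through the numbers $r!\,r!/(2r+1)!$. Replacing them by $4^{-r}$, for example, gives the corresponding formula for the Banzhaf value, which weights all subsets equally.

The coefficients $a_m$ can be large and of both signs. For $q=1$ they are $a_0=(7-p)/12$ and $a_1=(p-1)/12$, so errors in the cost function may be amplified. One possible direction is to search among the solutions of Equation (6) for exact rules that have small weights and still use few subsets.

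## Appendix

### Proof of Proposition 1

By Assumption 1, $c(f,u)=\sum_v c(f_v,u\cap v)$. The terms with $i\notin v$ cancel in the gradient, so

$$g(u)=\sum_{v:\,i\in v}\Big(c\big(f_v,(u\cap v)+i\big)-c(f_v,u\cap v)\Big).$$

The term for $v$ depends only on $u\cap v$. It is therefore a linear combination of the indicators of the events $u\cap v=t$, for $t\subseteq v\setminus i$. Such an indicator equals $\prod_{j\in v\setminus i}\frac12(1\pm s_j)$, with the plus sign for $j\in t$. This product has at most $K-1$ factors, and multiplying it out proves the claim. ∎

### Proof of Theorem 1

If $K=1$, then $g$ is constant by Proposition 1, so it equals its average $\phi_i$.

If $K=2$, then $\frac12(g(u)+g(u^*))$ is constant by Proposition 1 and Equation (3). Its average under $\Phi$ is $\phi_i$, because $u$ and $u^*$ have the same weight. So the constant is $\phi_i$.

Now let $K\ge3$. Since $2q+1\le K\le p$, the system (4) is well defined. It is triangular with nonzero diagonal entries $2/\binom{p-1}{r}$, so it has a unique solution. For any function $h$ on the subsets of $M\setminus i$, put

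$$R(h)=\sum_{m=0}^q\frac{a_m}{\binom{p-1}{m}}\sum_{|u|=m}\big(h(u)+h(u^*)\big).$$

The claim is that $R(g)=\Phi(g)$. Both $R$ and $\Phi$ are linear, so by Proposition 1 it suffices to show that they agree on $s_T$ for $|T|\le K-1$.

**(I) Balanced indicators.** Let $A,B$ be disjoint with $|A|=|B|=r\le q$. By Equation (2), $\Phi(h_{A,B})$ is the probability that all of $A$ comes before $i$ and all of $B$ comes after $i$. This happens for $r!\,r!$ of the $(2r+1)!$ equally likely orders of these features. So $\Phi(h_{A,B})$ is the right side of Equation (4).

The number of subsets $u$ of size $m$ that contain $A$ and avoid $B$ is $\binom{p-2r-1}{m-r}$ if $m\ge r$, and 0 otherwise. The same count applies to $h_{A,B}(u^*)=h_{B,A}(u)$. So $R(h_{A,B})$ is the left side of Equation (4), and $R(h_{A,B})=\Phi(h_{A,B})$.

**(II) Odd products.** If $|T|$ is odd, then $s_T(u)+s_T(u^*)=0$ by Equation (3). Both $R$ and $\Phi$ weight $u$ and $u^*$ equally, so $R(s_T)=0=\Phi(s_T)$.

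**(III) Even products.** If $|T|=2r\le K-1$, then $r\le q$. Split $T$ into disjoint pairs $\{j_1,k_1\},\dots,\{j_r,k_r\}$. By Equation (5),

$$s_T=\prod_{l=1}^r\Big(1-2h_{\{j_l\},\{k_l\}}-2h_{\{k_l\},\{j_l\}}\Big).$$

Multiply this out. In each term, every pair contributes either no condition, or one present feature and one absent feature. Each term is therefore a multiple of some $h_{A,B}$ with $|A|=|B|\le r$. This includes the constant term $1=h_{\emptyset,\emptyset}$. By (I) and linearity, $R(s_T)=\Phi(s_T)$. ∎

### Proof of Corollary 1

Put $R(h)=\sum_u w(u)h(u)$. Equation (6) says that $R$ and $\Phi$ agree on balanced indicators. Steps (II) and (III) use only this agreement, linearity and complement symmetry, and they are valid for every $K\ge1$. With Proposition 1 they give $R(g)=\phi_i$.

Conversely, suppose the rule is exact, and let $h_{A,B}$ be balanced with $|A|=r$. Take B-SHAP with $x=(1,\dots,1)$, $z=(0,\dots,0)$ and

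$$f(x)=x_i\prod_{j\in A}x_j\prod_{j\in B}(1-x_j).$$

This model has order at most $2r+1\le K$, and its gradient is $h_{A,B}$. Exactness on it is Equation (6). For the order-K formula, the count in (I) turns Equation (6) into Equation (4). ∎
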